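# A note on the limits of symmetric e-value merging for sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SymPol-WoR interval of Mathis [2026] merges the sequential e-values of a sample drawn without replacement through a symmetric function. We determine how far any symmetric merger of these e-values can improve on it. For a uniformly random nonnegative population of size $N$, we find the exact asymptotic power of the best valid symmetric rule when the numbers of sampled and unsampled items both diverge. Near a census, this rule misses the Serfling scale by a factor as large as order $N^{1/4}/\sqrt{\log N}$. We then weight each e-value by $r^{-\kappa}$, where $r$ is the number of items remaining. Weighted SymPol is valid for all populations, sample sizes and levels if and only if $\kappa\le1$. Under moment conditions, the endpoint $\kappa=1$ restores the Serfling scale. Gaffke's statistic attains the symmetric limit asymptotically, but for every $\kappa>0$ its weighted version fails at every level.

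## 1 Introduction

Let $X_1,\dots,X_n$ be drawn without replacement (WoR) from $N$ nonnegative numbers with mean $\mu>0$. Write $r_j=N-j+1$. For a candidate mean $m$, the sequential e-values of Waudby-Smith and Ramdas [17] are

$$E_j(m)=\frac{r_jX_j}{Nm-\sum_{i<j}X_i},\qquad j=1,\dots,n,$$

with $0/0=1$. Let $S_k$ be the elementary symmetric polynomial of degree $k$. Building on the SymPol inequality of Ming et al. [10], Mathis proved the following.

**Theorem 1.1** (SymPol-WoR [9, Theorem 3.1])**.** *For $\mathbf E=(E_1(\mu),\dots,E_n(\mu))$ and $\alpha\in(0,1)$,*

$$\mathsf P\Big(\max_{0\le k\le n}S_k(\mathbf E)\big/\tbinom nk\ge1/\alpha\Big)\le\alpha .$$

The resulting interval is the shortest in the simulations of [9]. A natural candidate for improving it is Gaffke's statistic [4, 16],

$$K_n(\mathbf e)=\mathsf P_\xi\Big(\sum_{j=1}^n(e_j-1)\xi_j\le\xi_0\Big).$$

Here and below, the $\xi_j$ are independent unit exponentials. Mathis leaves the validity of $K_n(\mathbf E)$ open and remarks that it is not first-order efficient.

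Both statistics are symmetric in $E_1,\dots,E_n$. So are the best constant bet in hindsight and every mixture of constant bets, including Kaplan's martingale from election auditing [15]. This note answers two questions. *How short can an interval be if it merges these e-values symmetrically? And how unequally can we weight them before validity is lost?*

**Theorem 1.2** (*brief & informal*)**.** *Suppose that $n$ and $d=N-n$ both diverge.*

1. *On a uniformly random population, the best symmetric lower confidence bound lies below $\mu$ by order*
$$\frac{\mu}{N}\min\Big\{d,\ \frac{\sqrt n}{\log(N/d)}\Big\}.$$
2. *SymPol with weights $r_j^{-\kappa}$ is valid for all populations, sizes and levels exactly when $\kappa\le1$. At $\kappa=1$, under moment conditions, its error is at most of the Serfling order $\mu\sqrt{d/(nN)}$.*
3. *Gaffke's statistic with weights $r_j^{-\kappa}$ is invalid at every level when $\kappa>0$.*

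The first statement concerns all measurable symmetric rules, so the inefficiency of $K_n(\mathbf E)$ cannot be cured by finding a better analogue within this class. Near a census the loss is severe. If $d=o(\sqrt N/\log N)$, symmetric rules do essentially no better than assuming that every unsampled item is zero. The second statement shows that SymPol can be repaired, and that the repair sits exactly at the edge of validity.

Section 2 fixes notation and reviews earlier work. Section 3 gives the precise statements and the counterexample. Sections 4 and 5 contain the remaining proofs.

## 2 Sampling without replacement

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the normal distribution function. Limits are taken along sequences with $n\to\infty$ and $d\to\infty$. Put

$$H=\sum_{j=1}^n\frac1{r_j}\sim\log\frac Nd,\qquad m_\Delta=\mu\Big(1-\frac\Delta N\Big).$$

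The candidate $m_\Delta$ understates the population total by $\Delta$ average items. A candidate with $Nm<\sum_{j\le n}X_j$ is rejected outright. The lower confidence bound $\ell$ of a test is the infimum of the candidates it does not reject.

A *symmetric rule of level $\alpha$* is a measurable, permutation-invariant function $\varphi:[0,\infty)^n\to[0,1]$ such that $\mathbb E\,\varphi(\mathbf E(\mu))\le\alpha$ for every population of size $N$. It may depend on $N$, $n$ and $\alpha$. The symmetry is in the e-values, not in the observations. Rescaling a population does not change $\mathbf E(\mu)$, so it makes no difference whether we require values in $[0,1]$.

We use two kinds of populations.

- A *uniformly random population* is uniform on $\{x\in[0,\infty)^N:\sum x_i=N\mu\}$. Probabilities then average over both the population and the sample.
- A sequence of populations is *regular* if, after division by the mean, the variance tends to some $\sigma^2\in(0,\infty)$ and the fourth moment is bounded.

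Populations in $[0,1]$ whose mean and variance have positive limits are regular. Uniformly random populations can be generated by normalizing $\xi_1,\dots,\xi_N$, and are then almost surely regular with $\sigma=1$.

### 2.1 Existing intervals and lower bounds

The normal-theory bound corresponds to $\Delta\approx z_\alpha\sigma\sqrt{Nd/n}$. We call $\sqrt{Nd/n}$ the *Serfling scale*, since the inequalities in [13, 1] have this order for bounded data. Martinez-Taboada and Ramdas [8] attain the normal-theory constant for bounded data under proportional sampling. Their bets depend on the draw index, and they point out that ignoring depletion has a first-order cost. Rodríguez [12] makes Gaffke's statistic of the raw sample valid by correcting the candidate mean. Shekhar and Ramdas [14] give lower bounds for unrestricted intervals on finite alphabets. None of these results shows that a whole class of mergers must miss the Serfling scale.

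That permutation-invariant tests can lose power goes back to Čibisov [3]. See Lockhart [7] for general results and Han and Niles-Weed [6] for second-moment bounds on permutation mixtures. Step 3 of our lower bound belongs to that tradition. The additional difficulty here is that the alternative may multiply the last e-values by a large factor, which a symmetric test against a fixed exponential null could detect. We construct null populations that imitate this effect.

## 3 Symmetric and weighted rules

### 3.1 The limit of symmetric rules

**Theorem 3.1** (Power envelope)**.** *Fix $\varepsilon\in(0,1)$. Suppose $0\le\Delta\le(1-\varepsilon)d$ and $\Delta H/\sqrt n\to t\in[0,\infty)$. For a uniformly random population,*

$$\sup_\varphi\ \mathbb E\,\varphi\big(\mathbf E(m_\Delta)\big)\longrightarrow\Phi(t-z_\alpha),$$

*where the supremum is over all symmetric rules of level $\alpha$.*

The restriction on $\Delta$ is natural: if $\Delta\ge(1+\varepsilon)d$, the candidate is rejected outright with probability tending to one.

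When $n/N\to f\in(0,1)$, the scale $\sqrt n/H$ exceeds the Serfling scale by the limiting factor

$$\frac{f}{\sqrt{1-f}\,\log\{1/(1-f)\}}.$$

This is about $1.02$, $1.24$ and $2.15$ at $f=0.5$, $0.9$ and $0.99$. Closer to a census the loss becomes polynomial.

**Corollary 3.1.** *Let $\ell$ come from a nonrandomized symmetric rule of level $\alpha$, and let the population be uniformly random.*

*(a) If $d=o(\sqrt N/\log N)$, then for each $\varepsilon\in(0,1)$,*
$$\mathsf P\{\mu-\ell\ge(1-\varepsilon)\mu d/N\}\ge1-\alpha-o(1).$$

*(b) If $d\sim\sqrt N/\log N$, then*
$$\mathsf P\{\mu-\ell\ge\mu d/(2N)\}\ge\Phi(z_\alpha-1/4)-o(1).$$

*Proof.* If $\ell>m_\Delta$, then $m_\Delta$ is rejected. Apply Theorem 3.1 with $\Delta=(1-\varepsilon)d$ and $t=0$ in (a). In (b), $H\sim\frac12\log N$, so take $\Delta=d/2$ and $t=1/4$. □

The trivial bound $N^{-1}\sum_{j\le n}X_j$ has error $(1+o_{\mathsf P}(1))\mu d/N$, which explains (a). In (b), the error exceeds the Serfling order $\mu\sqrt d/N$ by a factor of order $\sqrt d\sim N^{1/4}/\sqrt{\log N}$.

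For the particular statistics discussed in [9], the same obstruction appears on every regular sequence of populations.

**Proposition 3.1.** *Let the populations be regular, with $0\le\Delta\le(1-\varepsilon)d$ and $\Delta H/\sqrt n\to\sigma t<\infty$. Then*

$$\mathsf P\{K_n(\mathbf E(m_\Delta))\le\alpha\}\to\Phi(t-z_\alpha).$$

*The power of SymPol-WoR is at most $\Phi(t-z_\alpha)+o(1)$.*

Thus $K_n(\mathbf E)$ is asymptotically calibrated on regular populations ($t=0$), and it attains the envelope of Theorem 3.1. On a population that is half zeros and half ones, with $d\sim\sqrt N/\log N$, SymPol-WoR loses the factor $N^{1/4}/\sqrt{\log N}$ even against the Hoeffding–Serfling interval.

### 3.2 Weighted SymPol

For positive weights $w_1,\dots,w_n$, define

$$B_k^w=\frac{S_k(w_1E_1,\dots,w_nE_n)}{S_k(w_1,\dots,w_n)},\qquad M^w=\sup_{c\ge0}\prod_{j=1}^n\frac{1+cw_jE_j}{1+cw_j}.$$

Expanding in $c$ writes each product as a convex combination of the $B_k^w$. Hence $M^w\le\max_kB_k^w$.

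Ming et al. [10, Lemma 5.1] show that arbitrary weights are allowed for co-valid e-values, which include independent ones. Without replacement, a restriction is needed.

**Theorem 3.2** (Validity of weighted SymPol)**.** *Suppose $r_jw_j$ is nonincreasing in $j$. For every population, every $n\le N$ and every $\alpha$, the statistics at $m=\mu$ satisfy*

$$\mathsf P\Big(\max_{0\le k\le n}B_k^w\ge1/\alpha\Big)\le\alpha .$$

This covers $w_j=r_j^{-\kappa}$ for all $\kappa\le1$. Theorem 1.1 is the case $\kappa=0$.

**Proposition 3.2.** *Let $w_j=1/r_j$, let the populations be regular, and suppose $\Delta/\sqrt{Nd/n}\to\sigma t$ with $\Delta\ge0$ and $t<\infty$. At $m=m_\Delta$,*

$$\liminf\mathsf P(M^w\ge1/\alpha)\ge\Phi\big(t-\sqrt{2\log(1/\alpha)}\big).$$

The e-values decrease as $m$ increases. So the weighted lower bound has error at most of the Serfling order, including in both regimes of Corollary 3.1. It needs no tuning and no upper bound on the data.

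### 3.3 Invalidity of heavier weights

Let $w_j=r_j^{-\kappa}$ with $\kappa\ge0$. To use these weights in Gaffke's statistic, form the e-values

$$E_j^w=1+(w_j/w_n)(E_j-1).$$

One population limits both constructions.

**Theorem 3.3.** *Take the population $(1+\sqrt N,1,\dots,1)$, with $n=\lfloor fN\rfloor$ for a fixed $f\in(0,1)$, and let $m=\mu$.*

*(a) If $\kappa>1$, then $\alpha_\kappa:=\kappa^{-1}e^{1-1/\kappa}<1$, and for every $\alpha\ge\alpha_\kappa$,*
$$\liminf\mathsf P(M^w\ge1/\alpha)\ge f.$$

*(b) If $\kappa>0$, then for every $\alpha\in(0,1)$,*
$$\mathsf P\{K_n(\mathbf E^w)\le\alpha\}\to\min\Big\{f,\ 1-\big(1+\kappa\log(1-\alpha)\big)_+^{1/\kappa}\Big\}.$$
*This exceeds $\alpha$ whenever $f>\alpha$. For $\kappa=0$, the limit is $\min\{f,\alpha\}$.*

*Proof of Theorem 3.3.* Put $b=\sqrt N$ and place the large item at position $J=\lceil NU\rceil$, with $U$ uniform on $(0,1)$. Then

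$$E_j-1=-\frac b{r_j+b}\quad(j<J),\qquad E_J-1=\frac{b(r_J-1)}{r_J+b},\qquad E_j=1\quad(j>J).$$

Fix $U<f$ and set $\gamma_j=w_j(1-E_j)/\{w_J(E_J-1)\}$ for $j<J$. Uniformly in $j$, we have $\gamma_j=O(1/N)$. A Riemann sum gives

$$\sum_{j<J}\gamma_j\to R:=(1-U)^\kappa\int_0^U(1-s)^{-\kappa-1}ds=\frac{1-(1-U)^\kappa}{\kappa}.$$

For $\kappa=0$, the limit is $R=-\log(1-U)$.

For (a), choose $c$ so that $cw_J(E_J-1)=\kappa-1$. Then $cw_j\to0$ uniformly, and the product defining $M^w$ tends to $\kappa e^{-(\kappa-1)R}$. Since $R<1/\kappa$, this limit exceeds $1/\alpha_\kappa$. Fatou's lemma gives the claim, and $\alpha_\kappa<1$ because $\log\kappa>1-1/\kappa$.

For (b), only $E_J^w$ exceeds one, and it tends to infinity. Integrating out $\xi_J$ and then the other exponentials gives

$$1-K_n(\mathbf E^w)=\Big(1+\frac1{E_J^w-1}\Big)^{-1}\prod_{j<J}(1+\gamma_j)^{-1}\to e^{-R}.$$

If $U>f$, then $K_n=1$ eventually. Solving $1-e^{-R}\le\alpha$ for $U$ gives the stated limits. Finally, $(1-\kappa h)_+^{1/\kappa}<e^{-h}$ for $h,\kappa>0$. □

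Since $f$ can approach one, the worst-case size in (a) is one. For $\kappa$ close to one, this example works only at levels close to one. The failure in (b) occurs at every level but can be small: the limit is about $0.0513$ for $\kappa=1$, $\alpha=0.05$ and $f=1/2$.

## 4 Proof of the power envelope

Rescale so that $\mu=1$. Write $\Pi_\theta$ for the law of independent exponentials with means $\theta_1,\dots,\theta_n$, and $\Pi_\theta\varphi$ for the corresponding expectation. Constants depend only on $\varepsilon$. Steps 1–3 treat an arbitrary sequence of symmetric rules $\varphi$ of level $\alpha$.

**Step 1: The alternative is close to a mixture of products.** The population, in its order of sampling, has the law of the spacings of $N-1$ independent uniform points in $[0,N]$. Let $k$ count the points in $(N-\Delta,N]$, so that $k\sim\mathrm{Bin}(N-1,\Delta/N)$.

We have $\operatorname{Var}k\le\Delta$ and $H\le1+\log n$. By Chebyshev's inequality, $k\le(1-\varepsilon/2)d$ with probability tending to one, and $kH/\sqrt n\to t$ in probability. It therefore suffices to bound the conditional power along an arbitrary deterministic sequence $k$ with these two properties.

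Given $k$, the other points divide $[0,N-\Delta]$ into $N-k$ uniform spacings, of which the sample is the first $n$. Stick-breaking shows that

$$\beta_j=\frac{X_j}{N-\Delta-\sum_{i<j}X_i}\sim\mathrm{Beta}(1,r_j-k-1)$$

independently. Put $a_j=k/(r_j-k)$ and $\theta_j=1+a_j$. Then $E_j(m_\Delta)=\theta_j(r_j-k)\beta_j$.

By Lemma 4.2 with $a=0$, the Kullback–Leibler divergence of the law of this vector from $\Pi_\theta$ is at most $\sum_{q\ge d-k}q^{-2}=O(1/d)$. By Pinsker's inequality, the conditional power is $\Pi_\theta\varphi+o(1)$.

**Step 2: A null that imitates the large coordinates.** Let $\mathcal J=\{j\le n:a_j>1/2\}$ and $s=|\mathcal J|$. Lemma 4.1, applied to $k$, gives

$$\max_j a_j\le C,\quad \sum_j a_j=t\sqrt n+o(\sqrt n),\quad\sum_j a_j^2=o(\sqrt n),\quad s=o(\sqrt n),\quad sd=o(N).\tag{1}$$

Set $\theta_j^0=\theta_j$ on $\mathcal J$ and $\theta_j^0=1$ elsewhere. We claim that

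$$\Pi_{\theta^0}\varphi\le\alpha+o(1).\tag{2}$$

Arrange the numbers $(\theta_j)_{j\in\mathcal J}$ and $N-s$ ones in a uniformly random order $\vartheta_1,\dots,\vartheta_N$, independently of the $\xi_j$. Put $Y_j=\vartheta_j\xi_j$. The vector $\mathbf Y$ is exchangeable. Given its multiset of values, it is a population in uniformly random order. Hence $\varphi$ has expectation at most $\alpha$ on its true e-values.

These e-values are $r_jO_j/(1+O_j)$ for $j\le n$, where for $j<N$

$$O_j=\frac{Y_j}{\sum_{i>j}Y_i}=\frac{\vartheta_jZ_j}{\rho_j},\qquad Z_j=\frac{\xi_j}{\sum_{i>j}\xi_i},\qquad\rho_j=\frac{\sum_{i>j}\vartheta_i\xi_i}{\sum_{i>j}\xi_i}\ge1.$$

Condition on $\vartheta$. The $Z_j$ are independent, and $Z_j=\beta_j'/(1-\beta_j')$ with $\beta'_j\sim\mathrm{Beta}(1,q)$ and $q=N-j$. Thus $Z_j$ has density $q(1+z)^{-q-1}$. For a constant $\rho\ge1$,

$$\begin{aligned}\mathrm{KL}(Z_j/\rho\,\|\,Z_j)&=\log\rho+(q+1)\,\mathbb E\log\{1-(1-1/\rho)\beta_j'\}\\&\le\log\rho-1+1/\rho\ \le\ (\rho-1)^2/2.\end{aligned}$$

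The variable $\rho_j$ is a function of $(Z_i)_{i>j}$. By backward induction, $(Z_i)_{i>j}$ and $(O_i)_{i>j}$ determine each other. The chain rule, applied in reverse order, therefore bounds the divergence of $(O_j)_{j<N}$ from $(\vartheta_jZ_j)_{j<N}$ by $\frac12\sum_j\mathbb E[(\rho_j-1)^2\mid\vartheta]$.

Now $\rho_j-1=\sum_{i>j}(\vartheta_i-1)D_i$, where $D$ is uniform on a simplex with $q$ coordinates and $\sum_i\mathbb ED_i^2=2/(q+1)$. One given position has $\vartheta_i\ne1$ with probability $s/N$, and two given positions with probability at most $s^2/N^2$. Averaging over $\vartheta$ and using (1),

$$\sum_{j<N}\mathbb E(\rho_j-1)^2\le C\sum_{q=1}^{N-1}\Big(\frac{s}{N(q+1)}+\frac{s^2}{N^2}\Big)\le C\,\frac{s\log N+s^2}{N}\to0.$$

So we may replace $O_j$ by $\vartheta_jZ_j$ at a total variation cost whose average over $\vartheta$ vanishes. The e-values then become the conditionally independent variables

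$$\vartheta_j\,\frac{r_j\beta_j'}{1+(\vartheta_j-1)\beta_j'},\qquad j\le n.$$

By Lemma 4.2, their divergence from $\Pi_{(\vartheta_1,\dots,\vartheta_n)}$ is $O(1/d)$. With probability at least $1-sd/N\to1$, the vector $(\vartheta_1,\dots,\vartheta_n)$ is a permutation of $\theta^0$. The symmetry of $\varphi$ now gives (2).

**Step 3: Symmetry averages the remaining coordinates.** The laws $\Pi_\theta$ and $\Pi_{\theta^0}$ agree on $\mathcal J$. Integrating out these coordinates turns $\varphi$ into a symmetric test $\psi$ of $n'=n-s$ variables. Let $\mathbb E_0$ denote expectation under independent unit exponentials. By (2), $\mathbb E_0\psi\le\alpha+o(1)$.

Let $g_a$ be the likelihood ratio of an exponential with mean $1+a$ to a unit exponential. Direct integration gives $\mathbb E_0[g_ag_{a'}]=(1-aa')^{-1}$ for $a,a'\in[0,1)$. With $\pi$ a uniform permutation of the indices outside $\mathcal J$, define

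$$F=\mathbb E_\pi\prod_{j\notin\mathcal J}g_{a_{\pi(j)}}(e_j),\qquad F_0=\prod_{j\notin\mathcal J}g_{t/\sqrt n}(e_j).$$

By symmetry, $\Pi_\theta\varphi=\mathbb E_0[\psi F]$.

For $j\notin\mathcal J$, put $b_j=a_j/(1-a_j)$, and let $\bar b$ be their average. By (1), $\sqrt n\,\bar b\to t$. Also $(1-a_ia_j)^{-1}\le1+b_ib_j$. Maclaurin's inequality $S_l(b)\le\binom{n'}l\bar b^{\,l}$ gives

$$\mathbb E_0F^2\le\mathbb E_\pi\prod_{j\notin\mathcal J}(1+b_jb_{\pi(j)})=\sum_{l=0}^{n'}\frac{S_l(b)^2}{\binom{n'}l}\le(1+\bar b^2)^{n'}\to e^{t^2}.$$

Moreover,

$$\mathbb E_0[FF_0]=\prod_{j\notin\mathcal J}\Big(1-\frac{ta_j}{\sqrt n}\Big)^{-1}\to e^{t^2},\qquad\mathbb E_0F_0^2=\Big(1-\frac{t^2}n\Big)^{-n'}\to e^{t^2}.$$

Hence $\mathbb E_0(F-F_0)^2\to0$, and $\Pi_\theta\varphi=\mathbb E_0[\psi F_0]+o(1)$. The ratio $F_0$ is a nondecreasing function of $\sum_je_j$. The Neyman–Pearson lemma and the central limit theorem bound $\mathbb E_0[\psi F_0]$ by $\Phi(t-z_\alpha)+o(1)$. This proves the upper bound on power.

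**Step 4: A valid rule attains the envelope.** Fix $z>z_\alpha$ and $\eta\in(0,1/2)$, and let $n\ge\eta^{-4}$. With $y_j=(E_j-1)/\sqrt n$, reject when

$$\sum_jy_j\ge z,\qquad\Big|\sum_jy_j^2-1\Big|\le\eta,\qquad\max_j|y_j|\le\eta^2.$$

This rule is symmetric. By Lemmas 4.1 and 4.3, applied conditionally on the population, its power tends to $\Phi(t-z)$.

To bound its size, take any population and $m=\mu$. The variables $\tilde y_j=\min(y_j,\eta^2)$ satisfy $|\tilde y_j|\le\eta^2$ and have nonpositive conditional means. Track their running sum $x$ and running sum of squares $v$. Stop at time $n$, or earlier if $v$ exceeds $1+\eta$, so that always $v\le1+2\eta$. Define

$$h(x,v)=\Phi\Big(\frac{x-z+\eta^{1/4}}{\sqrt{1+3\eta-v}}\Big).$$

We have $h_x\ge0$ and $h_{xx}+2h_v=0$. For $v\le1+2\eta$ and $i+l\le3$, we also have $\partial_x^i\partial_v^lh=O(\eta^{-i/2-l})$. Taylor's theorem gives, at each step,

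$$h(x+\tilde y,v+\tilde y^2)\le h(x,v)+h_x(x,v)\tilde y+C\eta^{-3/2}|\tilde y|^3.$$

Up to stopping, $\sum|\tilde y_j|^3\le2\eta^2$. The expected final value of $h$ is therefore at most $h(0,0)+2C\sqrt\eta$. On rejection, the final value is at least $\Phi(\eta^{-1/4}/2)$. The size is thus at most

$$\frac{h(0,0)+2C\sqrt\eta}{\Phi(\eta^{-1/4}/2)},$$

which tends to $\Phi(-z)<\alpha$ as $\eta\to0$. For small fixed $\eta$, the rule has level $\alpha$ for every population and every $n\ge\eta^{-4}$. Letting $z\downarrow z_\alpha$ completes the proof of Theorem 3.1. □

### 4.1 Auxiliary lemmas

**Lemma 4.1.** *Suppose $0\le\Delta\le(1-\varepsilon)d$ and $\Delta H/\sqrt n\to t<\infty$. Then $a_j=\Delta/(r_j-\Delta)$ and $s=\#\{j\le n:a_j>1/2\}$ satisfy (1).*

*Proof.* First, $a_j\le\Delta/(\varepsilon r_j)\le1/\varepsilon$. By passing to subsequences, we may assume that $H\to\infty$ or that $H$ is bounded. If $H$ is bounded, then $N=O(d)$. Since $H\ge n/N$, this gives $\Delta=O(N/\sqrt n)=o(d)$.

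Because $\sum_jr_j^{-2}\le\min(1,H)/d$, in either case

$$\frac1{\sqrt n}\sum_j\Big(\frac\Delta{r_j}\Big)^2\le\frac{\Delta H}{\sqrt n}\cdot\frac\Delta d\min\Big(\frac1H,1\Big)\to0.$$

The claims about both sums follow from this and the identity $a_j=\Delta/r_j+a_j\Delta/r_j$. Next, $s\le4\sum_ja_j^2=o(\sqrt n)$.

Finally, $s>0$ forces $d<3\Delta$. For large $N$, this happens only in the case $H\to\infty$, where $\Delta=o(\sqrt n)$. Hence $sd=o(N)$. □

**Lemma 4.2.** *Let $\beta\sim\mathrm{Beta}(1,q)$ with $q\ge1$, and let $r=q+1$ and $a\ge0$. The divergence of $r\beta/(1+a\beta)$ from a unit exponential is at most $(1+2a+6a^2)/q^2$.*

*Proof.* The entropy of $\beta$ is $1-1/q-\log q$. By a change of variables, the divergence equals

$$\frac1q-\log\Big(1+\frac1q\Big)+2\,\mathbb E\log(1+a\beta)+\mathbb E\frac{r\beta}{1+a\beta}-1.$$

Use $\log(1+x)\le x$, $(1+x)^{-1}\le1-x+x^2$ and $\mathbb E\beta^i=i!/\{r(r+1)\cdots(r+i-1)\}$. This gives the upper bound

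$$\frac1{2q^2}+\frac{2a}r-\frac{2a}{r+1}+\frac{6a^2}{(r+1)(r+2)}.\qquad\square$$

**Lemma 4.3.** *Let the populations be regular, $0\le\Delta\le(1-\varepsilon)d$, and $a_j=\Delta/(r_j-\Delta)$. Suppose deterministic numbers $v_j>0$ satisfy*

$$\sum v_j^2=1,\qquad\max v_j\to0,\qquad\sum v_ja_j\to\sigma t,\qquad\sum v_j^2a_j^2\to0.$$

*Then $y_j=v_j(E_j(m_\Delta)-1)/\sigma$ satisfy $\sum y_j\Rightarrow N(t,1)$. Also $\sum y_j^2\to1$ and $\max|y_j|\to0$ in probability.*

*Proof.* Take $\mu=1$. Let $\mu_j$ be the mean of the items remaining before draw $j$. The remaining first and second moments are martingales with terminal variances $O(1/d)$. By Doob's inequality, they stay within $o_{\mathsf P}(1)$ of their initial values, uniformly in $j\le n+1$. In particular, $m_\Delta$ is rejected outright with vanishing probability.

The predictable variables $\nu_j=1+(1+a_j)(\mu_j-1)$ tend to one uniformly in probability, and

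$$y_j=\frac{v_j(1+a_j)(X_j-\mu_j)}{\sigma\nu_j}+\frac{v_ja_j}{\sigma\nu_j}.$$

Multiply the first term by $\mathbf 1\{|\nu_j-1|\le1/2\}$, which changes nothing with probability tending to one. We obtain martingale differences whose conditional variances sum to $1+o_{\mathsf P}(1)$ and whose fourth moments sum to $O(\sum v_j^4)=o(1)$. By the martingale central limit theorem [5], such differences have a standard normal limiting sum. In probability, their sum of squares tends to one and their largest absolute value tends to zero.

The second terms have sum $t+o_{\mathsf P}(1)$ and sum of squares $o_{\mathsf P}(1)$. □

## 5 Proofs for weighted SymPol

We first prove Theorem 3.2 for strictly positive populations. Continue the sampling to time $N$, and put

$$T_j=\sum_{i\ge j}X_i,\qquad\mu_j=T_j/r_j,\qquad V_j=X_j/T_j,$$

so that $E_j=r_jV_j$. For a set $I$, write $E_I=\prod_{j\in I}E_j$ and $w_I=\prod_{j\in I}w_j$.

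Following [9], call a function of the ordering *swap-increasing* if it cannot decrease when two adjacent items are exchanged to put the larger one first. Define *swap-decreasing* in the opposite way.

**Step 1: Each $B_k^w$ is swap-increasing.** Set $c_j=r_jw_j$ for $j\le n$ and $c_j=0$ for $j>n$. The sequence $(c_j)$ is nonincreasing, and $B_k^w$ is proportional to $S_k(c_1V_1,\dots,c_NV_N)$.

A swap at positions $j,j+1$ changes only $V_j$ and $V_{j+1}$. Putting the larger item first increases both $V_j$ and

$$V_jV_{j+1}=\frac{X_jX_{j+1}}{T_j(T_j-X_j)}.$$

The swap preserves $(1-V_j)(1-V_{j+1})$, so it also increases $V_j+V_{j+1}$. Consequently it cannot decrease

$$c_jV_j+c_{j+1}V_{j+1}=(c_j-c_{j+1})V_j+c_{j+1}(V_j+V_{j+1}).$$

The polynomial $S_k$ is nondecreasing in the sum and in the product of these two arguments. This proves the claim.

**Step 2: A correlation inequality.** The next lemma is due to Mathis [9, Lemma 4.2]. We include a shortened version of that proof.

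**Lemma 5.1.** *Let $G\ge0$ be swap-decreasing, let $W\ge0$ depend only on $X_1,\dots,X_{j-1}$, and let $I\subset\{j+1,\dots,N\}$. Then*

$$\mathbb E[W(X_j-\mu_j)E_IG]\le0.$$

*Proof.* We use backward induction. For $j=N$, we have $X_N=\mu_N$. For $j<N$, let $\lambda=\mathbf 1\{j+1\in I\}$ and $I'=I\setminus\{j+1\}$. Since $X_j-\mu_j=(r_{j+1}/r_j)(X_j-\mu_{j+1})$,

$$(X_j-\mu_j)E_I=\frac{r_{j+1}}{r_j}\Big\{(X_j-X_{j+1})+\Big(1-\lambda+\frac{\lambda X_j}{\mu_{j+1}}\Big)(X_{j+1}-\mu_{j+1})\Big\}E_{I'}.$$

Multiply by $WG$ and take expectations. The second term is nonpositive by induction. For the first, pair each ordering with its swap at $j,j+1$. The factor $WE_{I'}$ is unchanged, and $G$ is no larger in the ordering where $X_j-X_{j+1}$ is positive. □

Absorbing $E_{I\cap\{1,\dots,j-1\}}/\mu_j$ into $W$, we obtain

$$\mathbb E[(E_j-1)E_IG]\le0\qquad\text{for every }I\text{ and }j\notin I.\tag{3}$$

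**Step 3: The maximal inequality.** We use a known coupling of conditioned Bernoulli vectors; see [2]. All sets below are subsets of $\{1,\dots,n\}$. For $k<n$, $|I|=k$ and $j\notin I$, let

$$p(I,j)=\frac{w_Iw_j}{S_k(w)S_{k+1}(w)}\sum_{|R|=k,\ j\notin R}\frac{w_R}{k+1-|R\cap I|}.$$

Grouping terms by $R\cup\{j\}$ gives $\sum_{j\notin I}p(I,j)=w_I/S_k(w)$. For $|A|=k+1$, grouping by $R$ gives $\sum_{j\in A}p(A\setminus\{j\},j)=w_A/S_{k+1}(w)$. Therefore

$$B_{k+1}^w-B_k^w=\sum_{|I|=k}\sum_{j\notin I}p(I,j)E_I(E_j-1).\tag{4}$$

We finish with the demi-supermartingale argument of [10]. Let $\tau$ be the first $k$ with $B_k^w\ge1/\alpha$, or $n$ if there is none. By Step 1, $\mathbf 1\{\tau>k\}$ is swap-decreasing. Equations (3) and (4) yield

$$\mathbb EB_\tau^w=1+\sum_{k<n}\mathbb E\big[(B_{k+1}^w-B_k^w)\mathbf 1\{\tau>k\}\big]\le1.$$

Markov's inequality proves Theorem 3.2 for positive populations.

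For a population with zeros, add $\delta>0$ to every item. As $\delta\to0$, the e-values converge in every ordering, including those that use the convention $0/0=1$. Apply the positive case at a level $\alpha'>\alpha$, let $\delta\to0$, and then let $\alpha'\downarrow\alpha$. □

### 5.1 Power on regular populations

*Proof of Proposition 3.1.* By Lemma 4.1, Lemma 4.3 applies with $v_j=n^{-1/2}$. Conditionally on the data, Lyapunov's central limit theorem gives

$$K_n(\mathbf E(m_\Delta))=\mathsf P_\xi\Big(\sum_jy_j\xi_j\le\frac{\xi_0}{\sigma\sqrt n}\Big)=\Phi\Big(-\sum_jy_j\Big)+o_{\mathsf P}(1).$$

This proves the first claim. The second follows from the inequality $K_n(\mathbf e)S_k(\mathbf e)\le\binom nk$, which holds for all $\mathbf e\ge0$ and all $k$ [11, Theorem 2.3]. □

*Proof of Proposition 3.2.* Let $Q=\sum_jr_j^{-2}\sim n/(Nd)$ and $u=\sqrt{2\log(1/\alpha)}$. Take $c=u/(\sigma\sqrt Q)$ and $\lambda_j=cw_j/(1+cw_j)$.

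Since $1/(d^2Q)\sim1/n+1/d\to0$, we have $\max_jcw_j\to0$ and $\Delta/d\to0$. Hence $\|\lambda\|_2\to u/\sigma$. Uniformly in $j$,

$$v_j:=\frac{\lambda_j}{\|\lambda\|_2}=\frac{1+o(1)}{r_j\sqrt Q},\qquad a_j=(1+o(1))\frac\Delta{r_j}.$$

Thus $\sum v_ja_j=(1+o(1))\Delta\sqrt Q\to\sigma t$, and Lemma 4.3 applies. A second-order expansion of the logarithm gives

$$\log M^w\ge\sum_j\log(1+\sigma\|\lambda\|_2\,y_j)\Rightarrow N(ut-u^2/2,\ u^2).$$

The limit exceeds $\log(1/\alpha)=u^2/2$ with probability $\Phi(t-u)$. □

## 6 Discussion

On uniformly random populations, no symmetric merger of the sequential e-values asymptotically beats Gaffke's statistic, and that statistic can be polynomially far from the Serfling scale. The last draws carry most of the information near a census, and a symmetric rule does not know which e-values came last. SymPol tolerates exactly enough reweighting, among power weights, to restore the correct scale. Gaffke's statistic tolerates no positive power.

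Two questions remain. Theorem 3.1 averages over uniformly random populations, and we do not claim the same envelope for every population shape. We also do not settle whether the unweighted $K_n(\mathbf E)$ is a valid p-value in finite samples. Theorem 3.3 shows that a proof would have no slack to spare on a population with a single outlier. Theorem 3.1 shows how much a positive answer could deliver.
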